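# How a Third Linear Layer Lets Fine-Tuning Beat Every Frozen Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-learning stores what it knows about a family of tasks in an initialization. For fully connected linear networks, the limits of this approach have been understood only up to depth two: whatever the initialization and the input features, learning one of $d$ coordinates from the rows of a Hadamard matrix takes $\Omega(d)$ examples. Warmuth, Kotłowski and Amid (2021) proved this bound and left depth three open. We show that it fails at depth three and at every greater depth. From a suitable initialization, which depends on neither the target nor the sampled rows, plain gradient descent needs only $\log_2 d+O(1)$ examples. This is optimal up to the additive constant. The result follows from a universality theorem: on orthogonal inputs, three linear layers can implement any interpolating learning rule on a finite set of samples, subject to one mild symmetry condition. With seven layers, we obtain logarithmic sample complexity for Gaussian and random sign inputs as well. On the negative side, three layers need $\Omega(d/n)$ gradient steps to solve the Hadamard problem from $n\ll d$ examples.

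## 1 Introduction

Methods such as MAML (Finn et al., 2017) prepare for a new task by choosing the point from which gradient descent will start. The usual alternative is to choose a feature map, freeze it, and train only a linear head. A basic question is how much more an initialization can encode than a feature map can.

Linear networks isolate this question, because depth changes their training dynamics without changing the functions they express. Saunshi et al. (2020) showed that an initialization of two linear layers can encode a task subspace, whereas an initialization of one layer cannot. Chua, Lei and Lee (2021) treated tasks that lie only near a subspace. They showed that a representation selected for its performance *after* fine-tuning can succeed where the minimizer of a frozen-representation objective fails. Their separation concerns that objective, and does not exclude a better frozen representation.

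The standard hard instance for *all* frozen representations is the Hadamard problem (Warmuth and Vishwanathan, 2005). Its inputs are the rows of a $d\times d$ Hadamard matrix, and its label is one unknown coordinate of the input. About $\log_2 d$ examples identify that coordinate, yet a gradient-trained linear head needs $\Omega(d)$ examples on any feature map. Warmuth, Kotłowski and Amid (2021) extended this bound to two fully connected linear layers with arbitrary initialization. They point out that their argument stops at two layers, since the rank on which it relies is hard to control at three. This leaves the following question.

> Does the $\Omega(d)$ bound hold for fully connected linear networks with three or more layers and arbitrary initialization?

We answer it negatively, with a construction that loosely echoes two ideas in Chua et al. (2021). The first is to judge an initialization only by where fine-tuning takes it. Our three-layer initialization is a very poor predictor on every task. The second is to use scale to decide which interactions matter during fine-tuning. They use one large scale to suppress the interaction between two layers. We give each hidden unit its own scale, so that a third layer provides every neuron with its own learning rate. Differences between these rates are enough to carry out a computation.

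Our results are organized as follows.

- In Section 2, we define the setting and show how the scales of an initialization determine effective learning rates.
- In Section 3, we prove the universality theorem for orthogonal inputs at every depth $L\ge3$. We also show that $T$ steps on three layers confine the predictor to a label-independent subspace of dimension $O(nT)$.
- In Section 4, we treat general inputs at every depth $L\ge7$, starting from the zero predictor.
- In Section 5, we apply these results to the Hadamard problem and to sub-Gaussian designs.

### 1.1 Related Work

Lower bounds for sparse targets come from two arguments. One uses rotation invariance (Ng, 2004; Warmuth et al., 2021). It applies at any depth, but requires a rotation-invariant initialization and so excludes meta-learning. The other bounds the dimension spanned by the learned predictors (Warmuth and Vishwanathan, 2005). It was extended to other losses by Dereziński and Warmuth (2014), and to two layers by Warmuth et al. (2021), the closest earlier work. Sparsely connected linear networks avoid these bounds (Amid and Warmuth, 2020). In our networks, every connection is present and is trained with the same step size.

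Results on implicit bias suggest that depth should not help. Fully connected linear networks select Euclidean max-margin solutions in classification (Gunasekar et al., 2018; Ji and Telgarsky, 2019), and minimum Euclidean norm solutions in regression from suitable small initializations (Yun et al., 2021). Shachaf et al. (2021) analyze fine-tuning from balanced weights. Our initializations are far from balanced. The effect of rescaling on gradient descent is well known (Neyshabur et al., 2015; Chizat et al., 2019; Azulay et al., 2021), and Arnold et al. (2021) observed that extra linear layers help MAML.

Universality from a designed initialization is known for nonlinear networks (Finn and Levine, 2018; Abbe and Sandon, 2020). Those constructions rely on nonlinear activations to compute the learning rule. Here the rule must be computed by the training dynamics alone. Our proofs use the hyperbolic dynamics of linear networks (Saxe et al., 2014), and Section 4 uses the commutator method of ensemble control (Li and Khaneja, 2006).

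## 2 General Setting

### 2.1 Notation

Norms are Euclidean for vectors and spectral for matrices. We write $e_i$ for standard basis vectors, $\mathbf 1$ for the all-ones vector, and $X^\dagger$ for the pseudoinverse. For an input matrix $X$, the projection onto its row space is $P$, and $P^\perp=I-P$.

### 2.2 Problem Setting

A linear network of depth $L$ predicts $\langle x,\theta\rangle$, where $\theta=W_1W_2\cdots W_L\in\mathbb R^d$. For a sample $(X,y)$ of $n$ examples, define

$$\mathcal L=\tfrac12\|X\theta-y\|^2,\qquad g=X^\top(y-X\theta).$$

*Fine-tuning* means gradient flow or gradient descent on $\mathcal L$ over all entries of all layers, with one common step size.

A family $\mathcal K$ of samples is *regular* if it is compact and the nonzero singular values of its input matrices are bounded away from zero. Every finite family is regular.

An initialization *$\epsilon$-implements* a map $R:\mathcal K\to\mathbb R^d$ if there is $\eta_0>0$ with the following property. On every $S\in\mathcal K$, gradient flow converges to a predictor within $\epsilon$ of $R(S)$, and so does gradient descent with any constant step size in $(0,\eta_0)$.

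### 2.3 From Scales to Learning Rates

We design our networks in an auxiliary model that permits freezing. A *block model* is an initialized linear network with two additional pieces of data:

1. A set of *trained layers* that contains $1$ and $L$ and has no two consecutive members.
2. A set of *marked units*, each adjacent to a trained layer and carrying a number $r_u>0$. The inputs and the output are marked and have $r_u=1$.

In a trained layer, a weight joining marked units $u,u'$ follows gradient flow at rate $r_ur_{u'}$. All other weights are frozen.

**Lemma 1.** *Suppose that, on every sample of a regular family, a block model converges to a point where $g=0$ and the derivative of $\theta$ in the trained weights has rank $d$. Then, for every $\epsilon>0$, the ordinary network of the same shape has an initialization that $\epsilon$-implements the limiting predictor of the block model. The two initial predictors are equal.*

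The proof is in Appendix A.

## 3 Fine-Tuning in the Orthogonal Setting

### 3.1 Data Assumptions

Let the possible inputs be $e_1,\dots,e_d$. Any orthogonal basis of vectors of equal length reduces to this case, by rotating the first layer and rescaling labels and time.

A sample is a pair $S=(I,y)$, where $I\subseteq\{1,\dots,d\}$ has size $n\ge2$ and $y\in\mathbb R^d$ is supported on $I$. Thus $P$ is the coordinate projection onto $I$, and $g=y-P\theta$. Two samples are *equivalent* if they have the same $I$ and their labels differ by a constant on $I$.

**Assumption 1.** The family $\mathcal S$ consists of $J<\infty$ samples of size $n$. The rule $R:\mathcal S\to\mathbb R^d$ satisfies $PR(S)=y$, and $P^\perp R(S)=P^\perp R(S')$ whenever $S$ and $S'$ are equivalent.

For labels in $\{\pm1\}$, the last condition concerns only the two constant labelings.

### 3.2 Training Procedure

We use the block model

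$$\theta=\theta_\circ+\sum_jc_jA_j,\qquad \dot A_j=\beta_jc_jg,\qquad \dot c_j=\beta_j\langle A_j,g\rangle. \tag{1}$$

Here $W_1=[A\mid\theta_\circ]$, the middle layers are identity matrices, and $W_L=(c,1)^\top$. Neuron $j$ is marked in the first and last hidden layers with $r=\beta_j$. The unit carrying $\theta_\circ$ is unmarked.

The neurons have three roles.

**(Drive)** The network starts from a very large negative prediction that is nearly constant across inputs. The residual is then nearly constant on $I$, so training follows a known curve with a scalar parameter $s$. Near $s=1$, the drive neurons have removed this offset from the unseen inputs, while a large residual remains on the training inputs.

**(Stop)** One fast neuron starts on a trajectory along which its output would vanish if the residual were exactly constant. The labels push it off this trajectory. It then grows, absorbs the residual and ends training. The value of $s$ at which this happens identifies the sample up to equivalence.

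**(Table)** The remaining neurons trace a curve in $\mathbb R^d$ that passes through the desired answer at each possible stopping value.

### 3.3 Performance Bound

**Theorem 2.** *Under Assumption 1, for every $L\ge3$ and $\epsilon>0$, the fully connected linear network of depth $L$ and width $5J+6$ has an initialization that $\epsilon$-implements $R$ on $\mathcal S$.*

We prove this in Appendix B. One initialization serves all of $\mathcal S$, so it does not know which inputs will be seen in training. If a feature map is allowed, as it is in the earlier lower bounds, then one-hot features make any finite domain orthogonal.

### 3.4 A Hard Case for Short Fine-Tuning

The construction takes many small steps. At depth three, many steps are necessary.

**Theorem 3.** *Fix an initialization of a three-layer linear network of any width, and any input matrix with $n$ rows. There is a subspace of dimension at most $(n+1)(T+2)$ that contains the predictor after $T$ steps of gradient descent, for all labels and all step sizes.*

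The proof, in Appendix C, identifies this subspace through the powers of $W_2W_2^\top$ at initialization. With only two layers, the corresponding matrix is the identity and the subspace does not grow with $T$. This explains why the earlier argument stops at depth two.

## 4 Fine-Tuning with General Inputs

### 4.1 Assumptions

Theorem 2 uses orthogonality and the finiteness of $\mathcal S$. A deeper construction needs neither. It reads the sample through the direction

$$z=X^\top y/\|X^\top y\|.$$

**Assumption 2.** The family $\mathcal K$ is regular, and $X^\top y\ne0$ on it. On the resulting compact set $Z$ of directions, $f:Z\to\mathbb R^d$ is continuous, with $\|f(z)\|=1$ and $\langle f(z),z\rangle>0$.

### 4.2 Performance Bound

**Theorem 4.** *Under Assumption 2, for every $L\ge7$ and $\epsilon>0$, some fully connected linear network of depth $L$ has an initialization with $\theta=0$ that $\epsilon$-implements*

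$$R_f(X,y)=X^\dagger y+\frac{\|X^\dagger y\|}{\|Pf(z)\|}\,P^\perp f(z).$$

The proof is in Appendix D. While the predictor remains near zero, the first layer generates a time-varying signal that steers a vector in the third layer to $f(z)$. Two later weights then amplify that vector.

The result is a multiple of $f(z)$ plus a correction that fits the sample. It therefore has the representation-plus-correction form studied by Chua et al. (2021), with the representation chosen during fine-tuning. If $y=X\theta^*$ and $f(z)=\theta^*$, then $R_f(X,y)=\theta^*$.

## 5 Case Studies

Both corollaries are proved in Appendix E.

### 5.1 The Hadamard Problem

Let $H$ be a $d\times d$ Hadamard matrix. Task $j$ has inputs given by the rows of $H$ and labels $He_j$. Its risk is the mean squared error over all $d$ rows. The learner sees a uniformly random set of $n$ rows.

**Corollary 5.** *For every $L\ge3$, $2\le n\le d$ and $\epsilon>0$, some fully connected linear network of depth $L$ has an initialization from which fine-tuning reaches expected risk at most $4d\,2^{-n}+\epsilon$ on every task.*

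The table compares this guarantee with lower bounds on the risk averaged over the $d$ tasks. The lower bounds allow any feature map and any initialization.

| Learner | Risk | Source |
|---|---|---|
| Frozen features and a gradient-trained head | $\ge1-(n+1)/d$ | Warmuth and Vishwanathan (2005); Warmuth et al. (2021) |
| Two linear layers | $\ge1-(2n+1)/d$ | Warmuth et al. (2021) |
| Three linear layers, $T$ steps | $\ge1-(n+1)(T+2)/d$ | Theorem 3 |
| Three or more linear layers, trained to convergence | $\le4d\,2^{-n}+\epsilon$ | Corollary 5 |
| Any learner | $\ge1-2^n/d$ | Counting (Appendix E) |

For any fixed target risk in $(0,1)$, the best sample complexity is therefore $\Theta(d)$ at depths one and two, and $\log_2d+O(1)$ at every greater depth.

### 5.2 Random Designs

Let the rows of $X$ be i.i.d., isotropic and sub-Gaussian with constant parameter. Let $\Theta$ be a finite set of at least two unit vectors with pairwise distances at least $\Delta$.

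**Corollary 6.** *Let $L\ge7$, $\epsilon>0$ and $n\ge C\Delta^{-2}\log(|\Theta|/\delta_0)$, where $C$ depends only on the sub-Gaussian parameter. There is an initialized linear network of depth $L$ such that, for every $\theta^*\in\Theta$, fine-tuning on $(X,X\theta^*)$ converges to within $\epsilon$ of $\theta^*$ with probability at least $1-\delta_0$.*

In particular, $O(\log d)$ Gaussian or random sign inputs suffice to learn a single coordinate.

## 6 Conclusion

Three is the smallest depth at which an initialization lets a fully connected linear network escape the linear lower bound for the Hadamard problem. At that depth, it already attains the optimal sample complexity.

These results concern what an initialization can express. The initializations depend on $n$ and use widely separated scales. The width in Corollary 5 is $d^{O(\log d)}$ when $n=O(\log d)$, and we give no width bound in Theorem 4. We do not show that a meta-learning algorithm finds such initializations. It remains open whether polynomial width and precision suffice, and whether depth three suffices for Gaussian inputs.

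## A Proof of Lemma 1

Assign a number $\lambda_u>0$ to each unit, with $\lambda_u=1$ at the inputs and the output. Write the weight on an edge $u\to u'$ as $\sqrt{\lambda_u/\lambda_{u'}}\,\widetilde W_{uu'}$. These factors cancel along every path, so $\theta(W)=\theta(\widetilde W)$. By the chain rule, gradient flow or descent on $W$ is the same algorithm on $\widetilde W$, with rate $\lambda_{u'}/\lambda_u$ on that edge.

Initialize $\widetilde W$ as in the block model. For a large $\rho$, assign to the hidden units

$$\lambda_u=\begin{cases}\rho r_u&\text{if $u$ is marked and follows a trained layer},\\ 1/r_u&\text{if $u$ is marked and precedes a trained layer other than $L$},\\ 1/(\rho r_u)&\text{if $u$ is marked and precedes layer $L$},\\ \sqrt\rho&\text{if $u$ is unmarked}.\end{cases}$$

These cases are disjoint because trained layers are not consecutive. The trained weights have rates $\rho r_ur_{u'}$, and all other weights have rates $O(\sqrt\rho)$. After rescaling time by $\rho$, the flow becomes

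$$\dot{\widetilde W}=-D_\rho\nabla\mathcal L,$$

where the diagonal matrix $D_\rho$ tends to the rate matrix $D_\infty$ of the block model.

It remains to control the infinite time horizon. Let $E=\mathcal L-\min_\theta\mathcal L$. By regularity, $E\asymp\|g\|^2$ uniformly over the family.

Fix a sample. Choose a closed ball $U$ around the limit of the block model on which $\theta$ varies by less than $\epsilon$ and the rank condition holds. On $U$, uniformly over samples and over large $\rho\le\infty$,

$$\dot E\le-cE,\qquad \|\dot{\widetilde W}\|\le C\sqrt E.$$

For a small rescaled step size $\eta$, smoothness similarly gives $E_{t+1}\le(1-c\eta/2)E_t$, with steps of length at most $C\eta\sqrt{E_t}$. In both cases, the remaining path length inside $U$ is $O(\sqrt E)$. A trajectory that enters the concentric ball of half the radius with sufficiently small $E$ therefore stays in $U$ and converges.

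The block model meets this entry condition strictly at some finite time. By continuous dependence and convergence of Euler's method on finite intervals, the condition also holds for all nearby samples, all large $\rho\le\infty$, and all small $\eta$. All the resulting limits lie in $U$, so their predictors are within $\epsilon$ of one another. Finitely many such neighborhoods cover the compact family. ∎

## B Proof of Theorem 2

We construct a model (1) that depends on a large parameter $\Lambda$. Put

$$K=3J+4,\qquad \mu=\Lambda^{-K},\qquad \nu=\mu\Lambda^J.$$

Then $\nu^2=o(\mu)$ and $(\Lambda\nu)^3=o(\mu^2)$. Asymptotic notation in this appendix refers to $\Lambda\to\infty$ and is uniform in time. Constants may depend on $\mathcal S$ and $R$.

Multiplying the labels and $\theta_\circ$ by $\mu$, and every $(A_j,c_j)$ by $\sqrt\mu$, preserves (1) up to a change of time. It therefore suffices to build a model that converges to $\mu R(S)+o(\mu)$ when given labels $\mu y$.

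### B.1 The Construction

Let $\mathbf e=\mathbf 1/\sqrt n\in\mathbb R^d$. For a sample $S$, let $u=P\mathbf e$ and $\Pi=P-uu^\top$. Then $\|u\|=1$, $\langle\mathbf e,u\rangle=1$ and $\Pi\mathbf e=0$.

**Codes.** The polynomial $v\mapsto\|\Pi(y+v)\|^2$ is nonzero because $n\ge2$. Its quadratic part determines $I$, and its linear part then determines $y$ up to a constant. We can therefore fix $v\in\mathbb R^d$ such that the numbers

$$\sigma_S=-\log\|\Pi(y+v)\|^2$$

are finite and coincide only for equivalent samples. By Assumption 1 and Lagrange interpolation, there is a polynomial $\pi:\mathbb R\to\mathbb R^d$ of degree at most $J-1$ with

$$\pi(\sigma_S)=P^\perp R(S)+v\qquad\text{for all }S\in\mathcal S.$$

**Drive neurons.** Solve the Vandermonde system for $w_1,\dots,w_{K+1}$ that gives

$$\sum_{j=1}^{K+1}\left(w_je^{jx}-e^{-jx}\right)=1+O(|x|^{K+1})\qquad\text{as }x\to0.$$

Set $\beta_j=jb$ and $\alpha_j^2=e^{\beta_j}+w_je^{-\beta_j}$. Fix $b$ so large that every $\alpha_j^2$ is positive and $\sum_j(w_j^2-1)/\alpha_j^2\le1/4$. Define

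$$\bar a_j(s)=\frac{w_je^{\beta_j(s-1)}+e^{-\beta_j(s-1)}}{\alpha_j},\qquad \bar c_j(s)=\frac{w_je^{\beta_j(s-1)}-e^{-\beta_j(s-1)}}{\alpha_j}.$$

Note that $\bar a_j(0)=\alpha_j$. Initialize $A_j(0)=\alpha_j\mathbf e$ and $c_j(0)=\bar c_j(0)$. Near $s=1$,

$$F(s):=-1+\sum_{\rm drive}\alpha_j\bar c_j(s)=O(|s-1|^{K+1}). \tag{2}$$

**Table neurons.** Let

$$\gamma(s)=\left(\frac{\cosh s-1}{\cosh1-1}\right)^J\pi\!\left(\Lambda\,\frac{\cosh s-\cosh1}{\sinh1}\right).$$

This is a polynomial of degree at most $2J-1$ in $\cosh s$. Hence $\gamma(s)=\sum_{k=0}^{2J-1}E_k\cosh(ks)$, with $\|E_k\|=O(\Lambda^{J-1})$. Moreover,

$$\gamma(s)=O(\Lambda^{J-1}s^{2J})\ \text{ on }[0,2],\qquad \gamma\!\left(1+\frac{\sigma_S+o(1)}\Lambda\right)=\pi(\sigma_S)+o(1). \tag{3}$$

For each $1\le k\le2J-1$, add a neuron of rate $k$ initialized at $(A,c)=(\mu E_k/\kappa,\ \kappa)$. Its reference curve is $(\bar a,\bar c)(s)=\kappa(\sinh ks,\cosh ks)$. Fix $\kappa>0$ so that $\sum_{\rm table}\bar a(1)\bar c(1)\le1/4$. Set

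$$\theta_\circ=-\mathbf e+\mu(E_0-v).$$

We call the drive and table neurons *slow*. Their reference curves do not depend on $\Lambda$, and satisfy $\bar a_j'=\beta_j\bar c_j$ and $\bar c_j'=\beta_j\bar a_j$. Consequently,

$$\bar G(s)=1-\sum_{\rm slow}\bar a_j(s)\bar c_j(s)$$

is decreasing. Write $G_0=\bar G(0)$ and $G_1=\bar G(1)$, so that $G_0\ge G_1\ge1/2$.

**Stop neuron.** The last neuron, indexed by $*$, has rate $\Lambda$ and initialization

$$A_*(0)=-\tau\mathbf e,\qquad c_*(0)=\tau,\qquad \tau=4G_0^2\sqrt{G_1}\,\mu^{-2}e^{-\Lambda}.$$

Including the unit for $\theta_\circ$, the width is $(K+1)+(2J-1)+2=5J+6$.

### B.2 The Slow Neurons

Fix $S$ and write $\sigma=\sigma_S$. Decompose the residual as

$$g=\mu y-P\theta=Gu+h,\qquad h=\Pi g.$$

With $a_j=\langle A_j,u\rangle$ and $B_j=\Pi A_j$, equation (1) becomes

$$\dot a_j=\beta_jc_jG,\qquad \dot B_j=\beta_jc_jh,\qquad \dot c_j=\beta_j\big(a_jG+\langle B_j,h\rangle\big), \tag{4}$$

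and $P^\perp A_j$ is constant. Define

$$s(t)=\int_0^tG,\qquad V(t)=\int_0^t\|h\|.$$

The loss does not increase, so $\|g\|=O(1)$. Over any time interval, the norm of $(a_j,B_j,c_j)$ grows by a factor of at most $\exp(\beta_j\int\|g\|)$. In particular, the flow exists for all time.

**Lemma 7.** *As long as $\int_0^t\|g\|=O(1)$ and $V\le\nu$,*

$$\theta_\circ+\sum_{\rm slow}c_jA_j(0)=F(s)\mathbf e+\mu(\gamma(s)-v)+O(\nu^2), \tag{5}$$

$$G=\bar G(s)-a_*c_*+O(\nu), \tag{6}$$

$$h=\mu\Pi(y+v-\gamma(s))-c_*B_*+O(V+\nu^2). \tag{7}$$

*Proof.* For a slow neuron, $(a_j,B_j,c_j)=O(1)$. Thus $B_j-B_j(0)=O(V)$, while $B_j(0)=O(\nu/\Lambda)$. By (4),

$$\frac d{dt}\left[e^{\mp\beta_js}(c_j\pm a_j)\right]=\beta_je^{\mp\beta_js}\langle B_j,h\rangle,$$

and the right side has integral $O(\nu^2)$.

A drive neuron starts on its reference curve, so $(a_j,c_j)=(\bar a_j,\bar c_j)(s)+O(\nu^2)$. A table neuron starts within $O(\nu)$ of its reference curve, so the same formula holds with error $O(\nu)$. For table neurons we also have $A_j(0)=O(\nu)$.

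Substituting these estimates gives (5) and (6). For (7), apply $\Pi$ to (5) and use $B_j-B_j(0)=O(V)$. ∎

### B.3 Growth of the Stop Neuron

Let $p=c_*+a_*$ and $q=c_*-a_*$. Initially $(p,q,B_*)=(0,2\tau,0)$, and

$$\dot p=\Lambda(Gp+\langle B_*,h\rangle),\qquad \dot q=\Lambda(-Gq+\langle B_*,h\rangle),\qquad \dot B_*=\tfrac\Lambda2(p+q)h. \tag{8}$$

Differentiation shows that $pq=\|B_*\|^2$ at all times, that is, $c_*^2=a_*^2+\|B_*\|^2$. A nonzero solution of a linear system never vanishes. Hence $c_*>0$ and $|a_*|\le c_*$.

**Lemma 8.** *The parameter $s$ reaches $s_1=1+(\sigma-1)/\Lambda$ at a time $t_1=O(1)$. At that time, $V$, $\|h\|$ and all $\|B_j\|$, including $\|B_*\|$, are $O(\nu/\Lambda)$, and*

$$p=(2+o(1))\sqrt{G_1}\,e^{\Lambda(s-1)-\sigma}. \tag{9}$$

*Proof.* Let $t_1$ be the first time at which $s=s_1$, $G=G_1/2$, or $V=\nu$. Before that time $\dot s\ge1/4$, so $t_1\le8$ for large $\Lambda$, and Lemma 7 applies. We will exclude the last two alternatives.

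*Early times.* Let $t_0=\Lambda^{-1/2}$. Up to time $\min(t_0,t_1)$, the stop neuron has size at most $\tau e^{O(\sqrt\Lambda)}$, which is smaller than every power of $1/\Lambda$. Also $s=O(t_0)$, so $\gamma(s)=O(1/\Lambda)$ by (3).

Equation (7) gives $\dot V\le C(\mu+V)$, and hence $V=O(\mu t_0)$. It follows that

$$h=\mu\Pi(y+v)+o(\mu),\qquad G=G_0+o(1). \tag{10}$$

In particular, $t_1>t_0$.

*The growing component.* Put $(\tilde p,\tilde q,\tilde B)=e^{-\Lambda s}(p,q,B_*)/\tau$. Integrating (8) gives

$$\begin{aligned}\tilde p(t)&=\Lambda\int_0^t\langle\tilde B,h\rangle\,dt',\\ \tilde q(t)&=2e^{-2\Lambda s(t)}+\Lambda\int_0^te^{-2\Lambda(s(t)-s(t'))}\langle\tilde B,h\rangle\,dt',\\ \tilde B(t)&=\frac\Lambda2\int_0^te^{-\Lambda(s(t)-s(t'))}(\tilde p+\tilde q)h\,dt'.\end{aligned}$$

On $[0,t_1]$, the exponential factors are at most one and $\Lambda\int\|h\|\le\Lambda\nu=o(1)$. Taking suprema shows that $\tilde B=O(\Lambda\nu)$, and that $\tilde p$ and $\tilde q-2e^{-2\Lambda s}$ are $O((\Lambda\nu)^2)$.

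Define $Y(t)=\Lambda\int_0^te^{-\Lambda s}h\,dt'$. Substituting into the third equation and then the first yields

$$\tilde B=e^{-\Lambda s}Y+O((\Lambda\nu)^3),\qquad \tilde p=\tfrac12\|Y\|^2+O((\Lambda\nu)^4).$$

By (10) and the change of variable $ds=G\,dt$,

$$Y(t_0)=\mu\Pi(y+v)/G_0+o(\mu).$$

After $t_0$, we have $e^{-\Lambda s}\le e^{-\sqrt\Lambda/4}$. The same formula for $Y$ therefore holds throughout $[t_0,t_1]$. On that interval,

$$\tilde p=(1+o(1))\frac{\mu^2e^{-\sigma}}{2G_0^2},\qquad \tilde B=o(\mu^2).$$

The choice of $\tau$ now gives (9) on $[t_0,t_1]$. Also $q=\|B_*\|^2/p=o(p)$, so both $a_*$ and $c_*$ equal $(1+o(1))p/2$.

*Excluding the other alternatives.* Since $s\le s_1$, equations (6) and (9) give

$$G\ge G_1(1-e^{-2})-o(1)>G_1/2.$$

Equation (9), the early-time bound and $\dot s\ge1/4$ also give $c_*=O(1)$ and $\Lambda\int_0^{t_1}c_*=O(1)$. Let

$$Q=\nu/\Lambda+V+\Lambda\int_0^tc_*\|h\|.$$

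Every $\|B_j\|$ is $O(Q)$, and $\|h\|=O(Q)$ by (3) and (7). Thus $\dot Q\le C(1+\Lambda c_*)Q$, and Grönwall's inequality gives $Q=O(\nu/\Lambda)$. In particular $V<\nu$, so $s(t_1)=s_1$. ∎

### B.4 The End of Training

**Lemma 9.** *The flow converges with $g\to0$ and $c_*(\infty)>0$. Moreover, $\int_0^\infty\|g\|=O(1)$, $V(\infty)\le\nu$, and*

$$s(\infty)=1+\frac{\sigma+o(1)}\Lambda.$$

*Proof.* Let $t_2\le\infty$ be the first time after $t_1$ at which $p=p(t_1)/2$. On $[t_1,t_2)$, we have $c_*\ge p/2\ge c_0$ for a constant $c_0>0$. From (1),

$$\dot g=-\sum_j\beta_j\big(c_j^2g+\langle A_j,g\rangle PA_j\big). \tag{11}$$

Thus $\|g\|$ decays at rate at least $c_0^2\Lambda$, and $\Lambda\int_{t_1}^{t_2}\|g\|=O(1)$. All the vectors $(PA_j,c_j)$ remain bounded, and $s=1+O(1/\Lambda)$.

Applying $\Pi$ to (11) gives, almost everywhere,

$$\frac d{dt}\|h\|\le-c_0^2\Lambda\|h\|+C\Lambda\|g\|\max_j\|B_j\|.$$

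Let $Q_2=\nu/\Lambda+\|h\|+c_0^2\Lambda\int_{t_1}^t\|h\|$. By (4) and Lemma 8, every $\|B_j\|$ is $O(Q_2)$. Hence $\dot Q_2\le C\Lambda\|g\|Q_2$, and $Q_2=O(\nu/\Lambda)$. In particular $V\le\nu$, so Lemma 7 still applies.

By (8), $e^{-\Lambda(s-s_1)}p$ changes by $O(\nu^2)$ on $[t_1,t_2)$. Thus (9) persists, and $q=\|B_*\|^2/p=o(1)$. Since $a_*c_*=(p^2-q^2)/4$, equation (6) becomes

$$\dot s=G=G_1\left(1-e^{2(\Lambda(s-1)-\sigma)}\right)+o(1). \tag{12}$$

This is positive at $s=s_1$, so $s$ never falls below $s_1$. Therefore $p\ge(1-o(1))p(t_1)$, which forces $t_2=\infty$.

Now $\int\|g\|$ is finite, so all parameters converge. Setting $G=0$ in the limit of (12) gives the stated value of $s(\infty)$. ∎

### B.5 Deducing Theorem 2

On the training inputs, $P\theta(\infty)=\mu y=\mu PR(S)$. On the other inputs, each $P^\perp A_j$ is constant, so (5) gives

$$P^\perp\theta(\infty)=P^\perp\Big[F(s(\infty))\mathbf e+\mu\big(\gamma(s(\infty))-v\big)\Big]+O(\nu^2+\tau).$$

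By Lemma 9 and (2), $F(s(\infty))=O(\Lambda^{-K-1})=o(\mu)$. By (3), $\gamma(s(\infty))-v=P^\perp R(S)+o(1)$. Hence

$$\theta(\infty)=\mu R(S)+o(\mu).$$

Since $\mathcal S$ is finite, one large $\Lambda$ serves every sample. The derivative of $\theta$ in $A_*$ is $c_*(\infty)$ times the identity, which has rank $d$. Undoing the scaling by $\mu$ and applying Lemma 1 completes the proof. ∎

## C Proof of Theorem 3

Write the layers as $A_t,B_t,c_t$. With $b_t=B_tc_t$ and $a_t=A_t^\top g_t$, the updates are

$$A_{t+1}=A_t+\eta_tg_tb_t^\top,\qquad B_{t+1}=B_t+\eta_ta_tc_t^\top,\qquad c_{t+1}=c_t+\eta_tB_t^\top a_t.$$

Define the label-independent subspaces

$$U_0=\operatorname{col}(A_0^\top X^\top)+\operatorname{span}(B_0c_0),\qquad U_t=\sum_{i=0}^t(B_0B_0^\top)^iU_0,$$

and $V_t=\operatorname{span}(c_0)+B_0^\top U_{t-1}$, where $U_{-1}=\{0\}$. Then $B_0V_t\subseteq U_t$ and $B_0^\top U_t\subseteq V_{t+1}$. We claim that

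$$A_t-A_0\in\operatorname{row}(X)\otimes U_t,\qquad B_t-B_0\in U_t\otimes V_t,\qquad c_t\in V_t.$$

The claim holds at $t=0$. If it holds at $t$, then $b_t\in U_t$, and $a_t\in U_t$ because $g_t\in\operatorname{row}(X)$. It follows that $B_t^\top a_t\in V_{t+1}$. The updates then give the claim at $t+1$.

Thus $\theta_T=A_Tb_T$ lies in $A_0U_T+\operatorname{row}(X)$. This space has dimension at most $(n+1)(T+1)+n\le(n+1)(T+2)$. ∎

## D Proof of Theorem 4

### D.1 The Block Model

Let $\delta>0$ be small, and let $\Phi_0=[I_d\ \ 0]\in\mathbb R^{d\times(d+1)}$. The trained variables are finitely many *clock neurons* $(A_j,c_j)$, a vector $w\in\mathbb R^{d+1}$, and scalars $v,u_1,u_2$. For fixed vectors $K_j\in\mathbb R^{d+1}$, set

$$\Phi=\Phi_0+\sum_j(A_j-A_j(0))K_j^\top,\qquad \alpha=u_1u_2,\qquad \omega=\delta^2v+\alpha,$$

$$\theta=\delta\sum_jc_jA_j+\omega\Phi w.$$

This is a block model with trained layers $1,3,5,7$, built as follows:

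- Take $W_1=[A\mid I]$, and a frozen $W_2$ with $W_1W_2=[\Phi\mid A]$.
- Take $W_3=\operatorname{diag}(w,I)$, and let the frozen $W_4$ duplicate the first column of the product.
- Take $W_5=\operatorname{diag}(u_1,I)$, $W_6=\operatorname{diag}(1,\delta^2,\delta I)$ and $W_7=(u_2,v,c)^\top$.

Mark the endpoints of the trained variables. For $L>7$, insert frozen identity layers.

Use rate $\beta_j/\delta$ for $(A_j,c_j)$, rate $\delta^{-2}$ for $(w,v)$, and rate $\delta^{-3}$ for $(u_1,u_2)$. For a small $\zeta>0$, initialize $w=e_{d+1}$, $v=0$ and $u_1=u_2=e^{-2\zeta/\delta^3}$. The flow satisfies

$$\begin{gathered}\dot A_j=\beta_j\big(c_j+\delta^{-1}\omega\langle K_j,w\rangle\big)g,\qquad \dot c_j=\beta_j\langle A_j,g\rangle,\\ \dot w=(v+\alpha/\delta^2)\Phi^\top g,\qquad \dot v=\langle\Phi w,g\rangle.\end{gathered} \tag{13}$$

Since $u_1=u_2$ and $\dot u_1=\delta^{-3}u_1\dot v$, we also have

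$$\alpha=e^{2(v-2\zeta)/\delta^3},\qquad \|w\|^2-v^2-\delta\alpha\ \text{ is constant}. \tag{14}$$

Each clock neuron has a positive integer $\beta_j$, and starts either at $(e_i,0)$ for some $i$ or at $(0,1)$. Since $\Phi_0e_{d+1}=0$, the initial predictor is zero.

We choose $\zeta$ first, then the clock, and finally $\delta$. Constants in $O(\zeta)$ depend only on $\mathcal K$ and $f$. The notation $o(1)$ refers to $\delta\to0$ with the clock fixed. All estimates are uniform over $\mathcal K$.

### D.2 Steering the Vector $w$

While $\alpha\le\delta^3$, system (13) tends, uniformly on bounded sets, to an *ideal system* in which $g=X^\top y$. In the time variable $s=\|X^\top y\|t$, its clock has the solution

$$A_j(s)-A_j(0)=z\big[(\cosh\beta_js-1)\langle A_j(0),z\rangle+c_j(0)\sinh\beta_js\big].$$

Thus $\Phi=\Phi_0+z\psi(s,z)^\top$. By choosing the clock, we can make $\psi$ any finite sum of terms $K_j(\cosh\beta_js-1)z_i$ and $K_j\sinh\beta_js$. The remaining variables satisfy

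$$w'=v\chi,\qquad v'=\langle w,\chi\rangle,\qquad \chi=(z,0)+\psi(s,z). \tag{15}$$

We first treat $\chi$ as a free control. Call it *admissible* if it is piecewise constant in $s$ and affine in $z$.

**Lemma 10.** *For every $\zeta>0$, there is an admissible control on $[0,1]$ such that, for all $z\in Z$, we have $|v|\le\zeta/2$ throughout and $\|w(1)-(f(z),0)\|\le\zeta/2$.*

*Proof.* Work in the Banach algebra of continuous maps from $Z$ to $(d+2)\times(d+2)$ matrices. Let $e_0$ denote the coordinate of $v$, and put $\mathsf B_i=e_ie_0^\top+e_0e_i^\top$ for $1\le i\le d+1$. The generator of (15) is $\sum_i\chi_i\mathsf B_i$. Concatenating controls multiplies their fundamental matrices, and any control can be rescaled to last one unit of time.

Call $Y$ *trackable* if, for every real $t$ and every tolerance, some admissible control has a fundamental matrix with two properties. It ends within that tolerance of $e^{tY}$, and it always remains within that tolerance of the arc $\{e^{t'Y}:t'\text{ between }0\text{ and }t\}$.

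The trackable elements form a closed set that is closed under scalar multiplication. It contains $\ell\mathsf B_i$ for every affine function $\ell$.

It is also closed under sums and commutators. Indeed, uniformly over $0\le i\le k$, the products

$$\big(e^{Y/k}e^{Y'/k}\big)^i\qquad\text{and}\qquad\big(e^{Y/\sqrt k}e^{Y'/\sqrt k}e^{-Y/\sqrt k}e^{-Y'/\sqrt k}\big)^i$$

are within $O(k^{-1/2})$ of $e^{(i/k)(Y+Y')}$ and $e^{(i/k)[Y,Y']}$, respectively. Each individual factor moves the product by $O(k^{-1/2})$. We choose $k$ large and then track the finitely many factors accurately. Scaling the generators handles general $t$.

For $i\ne j$, let $\mathsf R_{ij}=e_ie_j^\top-e_je_i^\top$. For any scalar function $\phi$,

$$[\phi\mathsf B_i,\mathsf B_j]=\phi\mathsf R_{ij},\qquad [\phi\mathsf R_{ij},z_l\mathsf B_j]=z_l\phi\mathsf B_i.$$

By induction, $\phi\mathsf R_{ij}$ is trackable for every polynomial $\phi$. By the Weierstrass theorem, it is trackable for every continuous $\phi$.

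Hence $Y=\sum_{i\le d}f_i\mathsf R_{i,d+1}$ is trackable. Its orbit from our initial state has $v=0$ and $w=\cos(t)e_{d+1}+\sin(t)(f,0)$. Take $t=\pi/2$. ∎

We now realize this control with a clock. Approximate $\chi-(z,0)$ in $L^1[0,1]$, uniformly in $z$, by a function that is continuous in $s$, affine in $z$, and zero at $s=0$ and $s=1$. Extend it by zero to $[1,2]$.

The functions $\cosh\beta s-1$ span the polynomials in $\cosh s$ that vanish at $s=0$. The functions $\sinh\beta s$ span $\sinh s$ times the polynomials in $\cosh s$. Both spans are uniformly dense in the continuous functions on $[0,2]$ that vanish at zero. Solutions of (15) depend continuously on the control in $L^1$. We can therefore fix a clock whose ideal system satisfies

$$|v|\le\zeta\ \text{ on }[0,1],\qquad \|w(1)-(f,0)\|\le\zeta,\qquad \|\psi\|\le\zeta\ \text{ on }[1,2].$$

After $s=1$, and while $|v|\le3\zeta$, we have $w=(f,0)+O(\zeta)$ and $v'=\langle f,z\rangle+O(\zeta)$. The inner product is bounded below by compactness. Thus the ideal $v$ reaches $3\zeta$ by time $s=1+O(\zeta)$.

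In the actual system, let $t_0$ be the first time at which $\alpha=\delta^3$. By (14), this corresponds to $v=2\zeta-o(1)$. Until then, Grönwall's inequality keeps the actual system within $o(1)$ of the ideal one for $s\le2$. Hence $t_0$ exists and corresponds to $s\in[1,1+O(\zeta)]$. At that time,

$$\Phi=\Phi_0+O(\zeta),\qquad w=(f,0)+O(\zeta). \tag{16}$$

### D.3 Amplification

Let

$$m=\min_{\mathcal K}\langle f,X^\top y\rangle>0,\qquad \alpha_1=\frac m{4\max_{\mathcal K}\|X\|^2}.$$

Consider the maximal interval starting at $t_0$ on which $\alpha\le\alpha_1$, $\dot v\ge m/2$, and $(A,c,w,v)$ has moved by at most $\sqrt\delta$.

On this interval, $\dot\alpha\ge m\alpha/\delta^3$. Its length is therefore $O(\delta^3\log(1/\delta))$, and $\int\alpha\le\alpha_1\delta^3/m$. Since $g$ is bounded, (13) shows that $(A,c,w,v)$ moves by at most a clock-dependent constant times $\delta$. Thus (16) persists, $\theta=\alpha f+O(\zeta)$, and

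$$\dot v\ge m-\alpha_1\|X\|^2-O(\zeta)>m/2.$$

The interval must therefore end at a time $t_1$ with $\alpha=\alpha_1$.

At $t_1$, the loss is at most $\frac12\|y\|^2-\alpha_1m/2$, and it never increases afterwards. Since $\mathcal L\ge\frac12\|y\|^2-\langle X^\top y,P\theta\rangle$ and the family is regular, there are constants $c,C>0$ depending only on $\mathcal K$ and $f$ such that

$$c\le\|P\theta\|\le C\qquad\text{for all }t\ge t_1. \tag{17}$$

### D.4 Deducing Theorem 4

Let $C_0>\max(\alpha_1,1/\alpha_1)$ be a constant, to be fixed independently of $\zeta$, the clock and $\delta$. Consider the maximal interval starting at $t_1$ on which

$$C_0^{-1}\le\alpha\le C_0,\qquad \int_{t_1}^t\|g\|\le C_0\delta^2.$$

On this interval, (14) gives $v=2\zeta+o(1)$ and $\|w\|^2=1+O(\zeta)$. By (13), the clock moves by $o(1)$. Hence $\Phi=\Phi_0+O(\zeta)$ and $\theta=\alpha\Phi w+o(1)$.

The vector $\Phi_0^\top g$ lies in $\operatorname{row}(X)\times\{0\}$. By (13), the component of $w$ orthogonal to this space therefore moves by $O(C_0^2\zeta)$. Since $\|Pf\|\ge\langle f,z\rangle$ is bounded below, the estimate on $\|w\|$ gives, for small $C_0^2\zeta$,

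$$P^\perp\Phi w=P^\perp f+O(C_0^2\zeta),\qquad \|P\Phi w\|=\|Pf\|+O(C_0^2\zeta). \tag{18}$$

Equations (17) and (18) imply $C_1^{-1}\le\alpha\le C_1$, with $C_1$ independent of $C_0$. The update of $w$ alone then gives

$$\dot{\mathcal L}\le-\delta^{-2}\omega^2\|\Phi^\top g\|^2\le-c'\delta^{-2}\|g\|^2.$$

The excess loss is comparable to $\|g\|^2$. It therefore decays exponentially, and $\int_{t_1}^t\|g\|\le C_2\delta^2$, with $C_2$ independent of $C_0$.

Fix $C_0>\max(C_1,C_2)$ before choosing $\zeta$. Neither defining condition can then fail, so the interval is infinite. The parameters have finite path length and converge, with $g=0$.

In the limit, $P\theta=X^\dagger y$. By (18),

$$\alpha=\frac{\|X^\dagger y\|}{\|Pf\|}+O(\zeta),\qquad \theta=R_f(X,y)+O(\zeta).$$

The derivative of $\theta$ in $w$ is $\omega\Phi$, which has rank $d$. Taking $\zeta$ small and applying Lemma 1 completes the proof. ∎

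## E Proofs for the Case Studies

**Proof of Corollary 5.** Changing the sign of a row and its label leaves the loss unchanged. We may therefore assume that the first column of $H$ is $\mathbf 1$.

Let $\mathcal S$ contain all samples of $n$ rows labeled by a column of $H$, so that $J\le d\binom dn$. Define a rule by its predictions on all $d$ rows:

- If the labels are not constant, predict the first column consistent with them.
- If the labels are constant, predict those labels on $I$ and $+1$ elsewhere.

Distinct sign vectors differ by a constant only if both are constant. Hence Assumption 1 holds.

The rule returns the target column unless another column agrees with it on $I$, or all observed labels are $-1$. Two distinct columns agree on exactly half the rows, and a column equals $-1$ on at most half the rows. Each of these $d$ bad events therefore has probability at most $2^{-n}$.

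The rule always predicts signs, so its risk never exceeds $4$. Its expected risk is thus at most $4d\,2^{-n}$. Apply Theorem 2 with a sufficiently small tolerance. ∎

**The lower bounds in Section 5.1.** The columns of $H/\sqrt d$ form an orthonormal basis. If the prediction vectors for all $d$ tasks lie in a subspace $U$ of dimension $r$, their average risk is at least

$$\frac1d\sum_{j=1}^d\operatorname{dist}\big(He_j/\sqrt d,\ U\big)^2=1-\frac rd.$$

This is the argument of Warmuth and Vishwanathan (2005). Theorem 3 gives $r\le(n+1)(T+2)$ for any feature map, since predictions are linear in $\theta$.

For an arbitrary learner, condition on its randomness and on the sampled rows. There are at most $2^n$ label vectors, so $r\le2^n$. ∎

**Proof of Corollary 6.** Fix distinct $\theta^*,\theta\in\Theta$. Then

$$\langle X^\top y,\theta^*-\theta\rangle=\sum_{i=1}^n\langle x_i,\theta^*\rangle\langle x_i,\theta^*-\theta\rangle.$$

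The summands are independent, with mean $\frac12\|\theta^*-\theta\|^2$ and subexponential norm $O(\|\theta^*-\theta\|)$. By Bernstein's inequality, the sum is nonpositive with probability at most $2e^{-cn\Delta^2}$. A union bound shows that the sums for all $\theta\ne\theta^*$ are positive with probability at least $1-\delta_0/2$.

For an integer $M$, let $\mathcal K_M(\theta^*)$ consist of the samples $(X,X\theta^*)$ for which all these sums are at least $1/M$ and all singular values of $X$ lie in $\{0\}\cup[1/M,M]$. These compact sets increase to the event just described. Choose $M$ so that each has probability at least $1-\delta_0$ under its own task.

Their union over $\theta^*\in\Theta$ is regular, and $X^\top y\ne0$ on it. On its set of directions, the maximizer

$$f(z)=\arg\max_{\theta\in\Theta}\langle z,\theta\rangle$$

is unique, and hence locally constant. On $\mathcal K_M(\theta^*)$ we have $f(z)=\theta^*$ and $\langle f,X^\top y\rangle=\|y\|^2>0$. Thus Assumption 2 holds and $R_f(X,y)=\theta^*$. Theorem 4 gives the claim. ∎
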